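# Computational limits of marginal functional principal component analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** Marginal functional principal component analysis (FPCA) expands a function-valued process in two stages. Its fraction of unexplained variance exceeds that of the best expansion of the same form by at most $a$, the largest fraction of variance discarded in a second-stage expansion. We show that, for every sufficiently small rational $a>0$, it is NP-hard to tell whether this excess is $0$ or exactly $a$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time method can therefore lower the error term by any amount in this range. The hard processes are Gaussian. They are expanded with a growing number of first-stage components, whose eigenvalues are distinct, and a large fixed number of second-stage components.

We also study how many Gaussian observations are needed to match the loss of population marginal FPCA by an expansion of the same form, when the relative marginal eigengaps are at least $\delta$. The answer is of order $\delta^{-1/2}$ if computing time is unrestricted. For empirical marginal FPCA, order $\delta^{-2}$ suffices, and no polynomial time estimator improves this exponent unless $\mathsf{NP}=\mathsf{RP}$. Finally, under the exponential time hypothesis, no polynomial time method reduces the constant in the error term of product FPCA.

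*Keywords*: Computational lower bound; Eigengap; Functional data analysis; Marginal kernel; Near optimality; Tensor product representation

## 1. Introduction

Functional observations that are repeated over time can be viewed as realizations of a process $X(s,t)$ with two arguments. The Karhunen–Loève expansion of $X$ is the most economical one, but its components mix the effects of $s$ and $t$. Chen *et al.* (2017) proposed instead to use, for centred $X$,

$$X(s,t)\approx\sum_{j=1}^{P}\sum_{k=1}^{K}\chi_{jk}\,\psi_j(s)\,\phi_{jk}(t).\tag{1}$$

Here the $\psi_j$ are eigenfunctions of the marginal covariance in $s$, and the $\phi_{jk}$ come from an FPCA of the $j$th score function. This is *marginal FPCA*. In its simpler variant, *product FPCA*, the functions of $t$ do not depend on $j$. Related methods were studied by Park and Staicu (2015) and Lynch and Chen (2018).

The $\psi_j$ are chosen without regard to the second stage, so expansion (1) need not be the best of its form. Theorems 2 and 5 of Chen *et al.* (2017) bound the resulting excess loss for the two methods. One might hope for better guarantees from rotating the $\psi_j$, from iterating between the two stages, or from optimizing the basis directly, as Consagra *et al.* (2021) do for a related class of expansions. We ask whether any efficient method can give such a guarantee.

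Earlier lower bounds do not settle this question. Fahrbach and Ghadiri (2025) showed that the guarantee for the higher order singular value decomposition (De Lathauwer *et al.*, 2000), a tensor counterpart of product FPCA, is attained. Their examples concern that algorithm and two of its refinements. Exact optimization is NP-hard for rank 1 tensor approximation (Hillar and Lim, 2013), which corresponds to $P=K=1$, and for orthogonal approximations (Mickelin and Karaman, 2019). Harrow and Montanaro (2013) obtained constant factor hardness for the rank 1 problem under the exponential time hypothesis. These results do not identify the best error term that is attainable for expansions of the form (1).

We show that, when the second stage retains a sufficiently large fraction of the variance, the bound of Chen *et al.* (2017) is exactly the limit of polynomial time computation, unless $\mathsf P=\mathsf{NP}$. It is NP-hard to distinguish processes for which marginal FPCA is optimal from processes for which it is as poor as the bound permits. This resembles approximation resistance in constraint satisfaction (Håstad, 2001), although here there is no slack at either end.

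The same construction shows that the role of eigengaps in estimating (1) is largely computational. Gaps between statistical and computational limits are known for sparse principal components under the planted clique hypothesis (Berthet and Rigollet, 2013; Wang *et al.*, 2016). Gaps based on worst-case assumptions were obtained by Zhang *et al.* (2014) for sparse regression and by Blanc *et al.* (2025) for specially constructed concept classes. Assuming only that $\mathsf{NP}\ne\mathsf{RP}$, we obtain sharp exponents for both limits, in terms of the eigengap, for Gaussian processes.

Sections 2 and 3 describe the expansions and the procedures that we allow. The results are stated in Section 4 and their scope is discussed in Section 5. All proofs are in Appendix A.

## 2. Marginal functional principal component analysis

### 2.1. Expansions and their loss

Let $X$ be a centred process in $L^2(\mathcal S\times\mathcal T)$, where $\mathcal S=\mathcal T=[0,1]$ and $0<E\|X\|^2<\infty$. A *marginal expansion* of size $(P,K)$ consists of orthonormal functions $g_1,\dots,g_P\in L^2(\mathcal S)$ and, for each $j$, orthonormal functions $f_{j1},\dots,f_{jK}\in L^2(\mathcal T)$. Its loss is the fraction of variance that it leaves unexplained,

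$$Q=\frac{E\big\|X-\sum_{j,k}\langle X,g_jf_{jk}\rangle\, g_jf_{jk}\big\|^2}{E\|X\|^2}.$$

We write $Q^*$ for the infimum of $Q$ over all expansions of this size.

Let $G$ be the operator with the marginal kernel $G_{\mathcal S}(s,u)=\int E\{X(s,t)X(u,t)\}\,dt$. Denote its eigenvalues by $\tau_1\ge\tau_2\ge\cdots$ and its eigenfunctions by $\psi_j$, so that $\operatorname{tr}G=E\|X\|^2$.

For $g\in L^2(\mathcal S)$, let $F(g)$ be the sum of the $K$ largest covariance eigenvalues of the score function $\xi_g(t)=\int X(s,t)g(s)\,ds$. Equivalently, $F(g)$ is the maximum of $E\|\Pi\xi_g\|^2$ over orthogonal projections $\Pi$ of rank $K$. Hence $F^{1/2}$ is a seminorm, $F$ is convex and $F(g)\le\langle g,Gg\rangle$. For given $g_1,\dots,g_P$, the smallest possible loss is $1-\sum_jF(g_j)/\operatorname{tr}G$.

Marginal FPCA takes $g_j=\psi_j$. Assuming that $\tau_P>0$, its loss and its second-stage truncation errors are

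$$Q_{\rm M}=1-\sum_{j=1}^PF(\psi_j)/\operatorname{tr}G,\qquad a_j=1-F(\psi_j)/\tau_j .$$

No expansion explains more variance than $\sum_{j\le P}\tau_j$, and marginal FPCA explains $\sum_{j\le P}(1-a_j)\tau_j$. This gives the near optimality bound in theorem 2 of Chen *et al.* (2017),

$$Q^*\le Q_{\rm M}\le Q^*+a,\qquad a=\max_{j\le P}a_j .\tag{2}$$

They stated the second inequality in strict form, but theorem 1 below shows that equality can occur. They also allowed $K$ to depend on $j$. Lower bounds for a common $K$ apply to that setting as well.

### 2.2. Computing and estimating procedures

Let $b_1,b_2,\dots$ be the cosine basis of $L^2[0,1]$. An *array process* is a process

$$X(s,t)=\sum_{i=1}^{N_1}\sum_{l=1}^{N_2}x_{il}\,b_i(s)\,b_l(t),$$

where $x=(x_{il})$ is a centred Gaussian matrix. Such processes have smooth sample paths. We identify functions with their coefficient vectors, so that $G=E(xx^{\rm T})$.

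A *procedure* receives $P$, $K$ and the covariance matrix of $x$, with rational entries. It returns an expansion whose functions are specified, up to normalization, by finitely many rational coefficients. The loss of its output can then be evaluated exactly in polynomial time.

An *estimator* receives $P$, $K$ and $n$ independent copies of $x$, and returns a marginal expansion of size $(P,K)$. We denote the population loss of that expansion by $\hat Q$. Two estimators are of particular interest:

(a) the *least squares estimator*, which minimizes the empirical loss over all marginal expansions;

(b) *empirical marginal FPCA*, which applies the two stages to the sample covariance $n^{-1}\sum_iX_i\otimes X_i$.

A *polynomial time estimator* may be randomized. It runs in time polynomial in $n$, $N_1$ and $N_2$, reads polynomially many digits of each observation, and gives its output in the form required of a procedure. We neglect rounding errors in eigendecompositions and in the generation of normal variables, since both can be made exponentially small at polynomial cost; see Ma and Wu (2015) for a treatment of such discretization. Empirical marginal FPCA is a polynomial time estimator.

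Let $\mathcal F(\delta)$ be the class of pairs $(X,P)$, with $X$ an array process of any dimensions, for which

$$\tau_j-\tau_{j+1}\ge\delta\,E\|X\|^2,\qquad 1\le j\le P.\tag{3}$$

This is a quantitative form of assumption 5 of Chen *et al.* (2017). For fixed $K$, we assess an estimator by its worst-case excess over population marginal FPCA,

$$e_n(\delta)=\sup_{(X,P)\in\mathcal F(\delta)}\{E(\hat Q)-Q_{\rm M}\}.$$

## 3. Product functional principal component analysis

A *product expansion* is a marginal expansion in which $f_{jk}=f_k$ does not depend on $j$. Let $Q^*_\times$ be the smallest loss of a product expansion of size $(P,K)$.

Product FPCA uses the first $P$ eigenfunctions of $G_{\mathcal S}$ and the first $K$ eigenfunctions of the corresponding kernel $G_{\mathcal T}$. Let $a_{\mathcal S}$ and $a_{\mathcal T}$ be the fractions of the traces of these kernels that are discarded. By theorem 5 of Chen *et al.* (2017), the loss of product FPCA is at most

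$$Q^*_\times+\min(a_{\mathcal S},a_{\mathcal T}).\tag{4}$$

## 4. Theoretical properties

Our main result is that the two extreme cases in inequality (2) are hard to tell apart.

**Theorem 1.** There are an integer $K$ and a rational $a_0>0$ such that the following holds for every rational $a\in(0,a_0]$. Consider pairs $(X,P)$, with $X$ an array process with rational covariance, that satisfy condition (3) with $\delta=1/(2P^2)$ and for which

$$a_1=\dots=a_P=a,\qquad Q_{\rm M}=a .$$

Among these pairs, it is NP-hard to distinguish those with $Q^*=0$ from those with $Q^*=a$.

Condition (3) forces $\delta\le2/P^2$, so the eigengaps in theorem 1 are within a factor 4 of the largest possible. The difficulty is therefore not caused by ties between eigenvalues.

A procedure that achieved a loss below $a$ whenever $Q^*=0$ would distinguish the two cases, because its loss can be evaluated. This gives the following consequence.

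**Corollary 1.** Suppose that $\mathsf P\ne\mathsf{NP}$, and let $K$ and $a$ be as in theorem 1. No polynomial time procedure achieves a loss smaller than $a$ on all pairs in theorem 1 that have $Q^*=0$. In particular, none guarantees a loss of at most $\lambda Q^*+a'$ on the pairs in theorem 1, for any finite $\lambda$ and any $a'<a$.

The proof constructs a process for which every good direction $g$ is close to a member of an explicit finite list. Some members of the list form the marginal eigenbasis, and each of these loses the fraction $a$ of its variance. The other members lose nothing, but an orthonormal basis made from them encodes a proper 3-colouring of a graph. If the graph is far from colourable, an expander ensures that using even a few of them forces a proportional number of much poorer directions. This last step is what gives the exact value $Q^*=a$.

We turn to estimation. The next result needs no complexity assumption.

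**Theorem 2.** Let $K\ge1$, $n\ge1$ and $0<\delta\le\frac12$.

(a) The least squares estimator satisfies $e_n(\delta)\le3K^{1/2}(n^2\delta)^{-1/4}$.

(b) Empirical marginal FPCA satisfies $e_n(\delta)\le3K^{1/2}(n^2\delta)^{-1/4}+10\,(n\delta^2)^{-1/2}$.

(c) Every estimator satisfies $e_n(\delta)\ge1-12\,(n^2\delta)^{1/2}$.

Thus a small excess loss requires a sample size of order $\delta^{-1/2}$, and this order suffices. Part (b) asks for order $\delta^{-2}$. That exponent cannot be lowered by any efficient method.

**Theorem 3.** Suppose that $\mathsf{NP}\ne\mathsf{RP}$, and let $K$ and $a_0$ be as in theorem 1. For every $\beta>\frac12$, every polynomial time estimator satisfies

$$\limsup_{n\to\infty}e_n(n^{-\beta})\ge a_0 .$$

For $\delta=n^{-\beta}$, and under the assumptions of theorem 3, there are three regimes.

| Range of $\beta$ | Can the loss of population marginal FPCA be matched uniformly as $n\to\infty$? |
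|---|---|
| $0<\beta<\frac12$ | Yes, by empirical marginal FPCA |
| $\frac12<\beta<2$ | Yes, by least squares, but not in polynomial time |
| $\beta>2$ | No |

Our last result concerns bound (4). It is derived from the hardness theorem of Harrow and Montanaro (2013). It assumes the exponential time hypothesis, which implies that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo *et al.*, 2001).

**Theorem 4.** Under the exponential time hypothesis, there is no $c<1$ for which a polynomial time procedure returns, for all array processes with rational covariance and all $P$ and $K$, a product expansion with loss at most $Q^*_\times+c\min(a_{\mathcal S},a_{\mathcal T})$.

## 5. Discussion

Marginal FPCA was proposed for its simplicity and interpretability. Theorems 1–3 give it a further justification. Under standard complexity assumptions, no efficient method has a smaller error term when $a$ is small, and none has a better exponent in its dependence on the eigengap.

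The obstacle comes from the form of expansion (1). Ordinary FPCA with $PK$ components is an efficiently computable least squares method. By inequality (8) below, its expected loss is at most $Q_{\rm M}+(6PK/n)^{1/2}$ for every array process, whatever the eigengaps.

These are worst-case results. The constant $K$ that our proof gives is large and $a_0$ is very small. In the hard instances $P$ grows, and the non-zero marginal eigenvalues lie within a factor 2 of each other. Rotation or iteration may well help when there are few components or when the eigenvalues decay quickly. We do not know whether theorem 1 holds for all $a<1$ or for very small $K$.

Theorem 4 is weaker than theorem 1. It needs a stronger hypothesis, it determines only the leading constant, and in its hard instances $\min(a_{\mathcal S},a_{\mathcal T})$ tends to 0 as the dimension grows.

## Appendix A: Proofs

### A.1. Processes with independent columns

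Suppose that $x$ has $P$ rows and more than $K$ columns, and that the columns are independent with covariance matrices $A_l$. Then $G=\sum_lA_l$. For $g\in\mathbb R^P$, call $g^{\rm T}A_lg$ the *value* of column $l$. Let $\ell(g)$ be the sum of all but the $K$ largest values.

**Lemma 1.** For such a process with $G$ positive definite, $a_j=\ell(\psi_j)/\tau_j$ and

$$Q_{\rm M}=\frac{\sum_j\ell(\psi_j)}{\operatorname{tr}G},\qquad Q^*=\min\frac{\sum_j\ell(g_j)}{\operatorname{tr}G},$$

where the minimum is over orthonormal bases $g_1,\dots,g_P$ of $\mathbb R^P$.

*Proof.* The score function $\xi_g$ depends only on the first $P$ coefficients of $g$. For $g\in\mathbb R^P$ its covariance is diagonal in the basis $(b_l)$, with the values of the columns as entries. Hence $F(g)=g^{\rm T}Gg-\ell(g)$.

It remains to show that functions outside $\mathbb R^P$ do not help. The first $P$ coefficients of $P$ orthonormal functions form a $P\times P$ matrix of operator norm at most 1. By the singular value decomposition, such a matrix is a convex combination of orthogonal matrices. Since $\sum_jF(g_j)$ is a convex function of this matrix, its maximum is attained at an orthogonal matrix. ∎

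### A.2. A covering problem

We use two known results.

First, for some $\varepsilon\in(0,1)$ it is NP-hard to distinguish 5-regular graphs that are 3-colourable from 5-regular graphs in which every 3-colouring leaves at least a fraction $\varepsilon$ of the edges monochromatic (Petrank, 1994; Feige *et al.*, 2002). We call these graphs *colourable* and *far from colourable*.

Second, there are constants $d_0$ and $h_0>0$ such that, for each $v$, one can construct in polynomial time a multigraph on $v$ vertices with degrees at most $d_0$ in which at least $h_0\min(|U|,v-|U|)$ edges leave each vertex set $U$ (Dinur, 2007, lemma 2.1).

The next lemma combines a passage from colouring to exact cover, in the manner of Karp (1972), with the use of expanders to enforce consistency, which goes back to Papadimitriou and Yannakakis (1991).

**Lemma 2.** There are an odd integer $r\ge5$ and an integer $C\ge1$ with the following property. From a 5-regular graph on $v$ vertices one can construct in polynomial time a family of distinct $r$-element subsets of $\{1,\dots,P\}$, where $P=rv$. These subsets, called *blocks*, are each marked *null* or *active*, and they satisfy the following.

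(a) Each point lies in at most $C$ blocks.

(b) The null blocks partition $\{1,\dots,P\}$.

(c) If the graph is colourable, some of the active blocks partition $\{1,\dots,P\}$.

(d) If the graph is far from colourable then, for every family of pairwise disjoint blocks, the number of points covered by its active blocks is at most $C$ times the number of points that the family leaves uncovered.

*Proof.* Add to the graph the edges of the expander on the same vertices, delete loops and orient all edges arbitrarily. The degrees are at most $d=5+d_0$. Put $r=10d+1$.

There are 10 *labels*: the symbol 0 and the nine ordered pairs of colours. A *state* of a vertex $u$ gives a label to each edge at $u$, in one of two ways. The null state gives every edge the label 0. An active state gives every edge a pair, read as the colours of its tail and its head. In an active state the colour of $u$ must be the same on all these edges, and the two colours must differ on edges of the original graph.

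Create a point $(e,\lambda)$ for each edge $e$ and label $\lambda$. Consider a state of $u$ with labels $\lambda_e$. Its block contains the point $(e,\lambda_e)$ for each edge $e$ leaving $u$, and the nine points $(e,\lambda)$ with $\lambda\ne\lambda_e$ for each edge $e$ entering $u$. The number of these points depends only on $u$ and is at most $9d$. We bring it up to $r$ by adding private points of $u$, which belong to all blocks of $u$ and to no other block.

Two blocks of the same vertex intersect. Blocks of the two ends of an edge $e$ share no point $(e,\lambda)$ if and only if they give $e$ the same label, and in that case they cover all 10 such points. This proves (b) and (c), and shows that there are $P=rv$ points. Part (a) holds if $C\ge2\times10^d$.

For (d), note that a disjoint family has at most one block at each vertex. Let $U$ be the set of vertices with an active block and $U'$ the set of vertices with no block. The states properly colour the subgraph of the original graph induced by $U$. If this colouring is extended arbitrarily, at most $5(v-|U|)$ of the $5v/2$ original edges are monochromatic. Hence $v-|U|\ge\varepsilon v/2$, and at least $h_0\varepsilon|U|/2$ edges leave $U$.

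None of these edges ends at a vertex with a null block, because the two labels would differ. They therefore all end in $U'$, which gives $|U|\le2d|U'|/(h_0\varepsilon)$. The active blocks cover $r|U|$ points, and $r|U'|$ points are uncovered. So (d) holds if $C\ge2d/(h_0\varepsilon)$. ∎

### A.3. Construction of the process

Put $\sigma=r^{-2}$. For a block $B$ and a point $i\in B$, define

$$h_{B,i}=e_i-\frac2r\,1_B\in\mathbb R^P ,$$

where $e_i$ is a coordinate vector and $1_B$ is the indicator vector of $B$. Let $H$ be the collection of these vectors, each called null or active according to its block. The $r$ vectors of a block $B$ are the columns of a reflection, so they form an orthonormal basis of $\mathbb R^B$. Each has support exactly $B$, and its non-zero entries have squares at least $\sigma$.

Let $B\ne B'$ be intersecting blocks and put $k=|B\cap B'|$, so that $0<k<r$. Then $r^2\langle h_{B,i},h_{B',i'}\rangle$ is one of the integers

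$$4k,\qquad4k-2r,\qquad4k-4r,\qquad r^2+4k-4r .$$

Since $r$ is odd and $r\ge5$, each of these is non-zero and smaller than $r^2$ in absolute value. Thus, for distinct $h,h'\in H$,

$$|\langle h,h'\rangle|\le1-\sigma,\quad\text{and}\quad|\langle h,h'\rangle|\ge\sigma\ \text{ if their blocks are distinct and intersect.}\tag{5}$$

Say that two members of $H$ conflict if some block meets both their supports. By lemma 2(a), each member conflicts with a bounded number of others. A greedy algorithm therefore divides $H$ into a constant number $L$ of conflict-free *classes*, each consisting only of null vectors or only of active vectors. We allow empty classes and count them as active.

The vectors in a class $c$ have disjoint supports. Let $\Pi_c$ be the orthogonal projection on their span, and put $q_c(g)=\|g-\Pi_cg\|^2$.

For $c\ne c'$, consider the Gram matrix of the vectors in these two classes. It has unit diagonal, and each row has at most one other non-zero entry, of absolute value at most $1-\sigma$. Its operator norm, which equals that of $\Pi_c+\Pi_{c'}$, is thus at most $2-\sigma$. Therefore

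$$q_c(g)+q_{c'}(g)\ge\sigma\qquad\text{for all unit vectors }g\text{ and all }c\ne c'.\tag{6}$$

Define the constants

$$m=r+1,\qquad K=mL,\qquad\Lambda=2K+4,\qquad\theta=\frac{\sigma^3}{50},\qquad a_0=\frac{\theta}{2\Lambda(C+1)} .$$

Let $0<a\le a_0$, and let $G$ be any symmetric matrix with $\Lambda I\preceq G\preceq2\Lambda I$. Put

$$R_c=\begin{cases}I-\Pi_c&\text{if class }c\text{ is active},\\ I-\Pi_c+(a/m)\,G&\text{if class }c\text{ is null}.\end{cases}$$

The process $X_{a,G}$ has independent centred Gaussian columns of three kinds:

(i) a *point column* with covariance $e_ie_i^{\rm T}$, for each $i\le P$;

(ii) $m$ *class columns* with covariance $R_c$, for each class $c$;

(iii) one *remainder column* with covariance $A_0=G-I-m\sum_cR_c$.

Since $aL\le\frac12$, we have $A_0\succeq G/2-(K+1)I\succeq I$. The process is therefore well defined, and its marginal covariance is $G$. For rational $a$ and $G$, its covariance is rational and can be computed in polynomial time.

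### A.4. Proof of theorem 1

Let $h\in H$ belong to class $c$. Apart from the $m$ columns of class $c$, at most $r+m(L-1)+1=K$ columns have non-zero value at $h$. Hence $\ell(h)\le m\,h^{\rm T}R_ch$, which gives

$$\ell(h)=0\ \text{ for active }h,\qquad\ell(h)\le a\,h^{\rm T}Gh\ \text{ for null }h.\tag{7}$$

The next lemma is a converse.

**Lemma 3.** Let $g$ be a unit vector with $\ell(g)<\theta$. Then there is $h\in H$ with $\min(\|g-h\|,\|g+h\|)<\sigma/2$ such that either $h$ is active or $\ell(g)\ge a\,g^{\rm T}Gg$.

*Proof.* Select $K$ columns with the largest values and call them retained. Every column with value at least $\theta$ is retained, and this includes the remainder column. There are $K$ class columns, so at least one of them is not retained. Its class $c$ satisfies $q_c(g)<\theta$.

By inequality (6), every other class $c'$ has $q_{c'}(g)>\sigma-\theta>\theta$, so all of its columns are retained. This leaves $K-1-m(L-1)=r$ places for the point columns and the columns of class $c$.

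Let $J$ be the set of points whose columns are retained. Then $|J|\le r$ and $\sum_{i\notin J}g_i^2<\theta$. The vector $y=\Pi_cg$ is within $\theta^{1/2}$ of $g$, so $\sum_{i\notin J}y_i^2<4\theta$.

Each vector of class $c$ whose support is not $J$ has a non-zero entry outside $J$. Since the supports within the class are disjoint,

$$\sum_{h\text{ in class }c,\ \operatorname{supp}(h)\ne J}\langle g,h\rangle^2<4\theta/\sigma .$$

The sum over the whole class is $\|y\|^2>1-\theta>4\theta/\sigma$. So the class contains a vector $h$ with support $J$. This vector is unique, and $\langle g,h\rangle^2>1-5\theta/\sigma$. It follows that

$$\min_\pm\|g\pm h\|^2=2(1-|\langle g,h\rangle|)<10\theta/\sigma<\sigma^2/4 .$$

Moreover $|J|=r$, so no column of class $c$ is retained. If $h$ is null, this gives $\ell(g)\ge m\,g^{\rm T}R_cg\ge a\,g^{\rm T}Gg$. ∎

**Lemma 4.** For the process $X_{a,G}$, we have $Q^*=0$ if the graph is colourable and $Q^*\ge a$ if it is far from colourable.

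*Proof.* In the first case, lemma 2(c) gives an orthonormal basis of active vectors. The claim follows from expression (7) and lemma 1.

In the second case, let $g_1,\dots,g_P$ be any orthonormal basis of $\mathbb R^P$. Let $\nu$ be the number of $j$ with $\ell(g_j)\ge\theta$. Match each of the other $g_j$ with a vector $h_j\in H$ given by lemma 3, and change the sign of $g_j$ if necessary so that $\|g_j-h_j\|<\sigma/2$. For two distinct matched indices,

$$|\langle h_j,h_k\rangle|\le|\langle h_j-g_j,h_k\rangle|+|\langle g_j,h_k-g_k\rangle|<\sigma .$$

The $h_j$ are therefore distinct and, by expression (5), any two of their blocks are equal or disjoint.

A block has $r$ points and carries $r$ vectors. These blocks thus cover at least $P-\nu$ points. By lemma 2(d), the active blocks among them cover at most $C\nu$ points, so at most $C\nu$ of the $h_j$ are active.

All but at most $(C+1)\nu$ indices are consequently matched with null vectors, and these indices satisfy $\ell(g_j)\ge a\,g_j^{\rm T}Gg_j$. Since $\sum_jg_j^{\rm T}Gg_j=\operatorname{tr}G$ and $G\preceq2\Lambda I$,

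$$\sum_{j=1}^P\ell(g_j)\ge a\{\operatorname{tr}G-2\Lambda(C+1)\nu\}+\theta\nu\ge a\operatorname{tr}G ,$$

where the last step uses $a\le a_0$. Lemma 1 gives $Q^*\ge a$. ∎

To prove theorem 1, list the null vectors as $\psi_1,\dots,\psi_P$. They form an orthonormal basis by lemma 2(b). Take

$$G=\sum_{j=1}^P\tau_j\psi_j\psi_j^{\rm T},\qquad\tau_j=\Lambda(2-j/P).$$

This matrix is rational and $\Lambda I\preceq G\preceq2\Lambda I$. The eigengaps are at least $\Lambda/P$ and $\operatorname{tr}G\le2\Lambda P$, so condition (3) holds with $\delta=1/(2P^2)$.

By expression (7), $\ell(\psi_j)\le a\tau_j<\theta$. By expression (5), the vector that lemma 3 attaches to $\psi_j$ can only be $\psi_j$ itself, which is null. Hence $\ell(\psi_j)=a\tau_j$. Lemma 1 now gives $a_j=a$ for every $j$, and $Q_{\rm M}=a$.

Since $Q^*\le Q_{\rm M}$, lemma 4 shows that $Q^*=0$ for colourable graphs and $Q^*=a$ for graphs that are far from colourable. ∎

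### A.5. Proof of theorem 2

For parts (a) and (b), scale $X$ so that $E\|X\|^2=1$. Condition (3) gives $1\ge\delta P(P+1)/2$, so $P\le(2/\delta)^{1/2}$.

Let $\Gamma$ be the covariance operator of $X$, and let $\hat\Gamma$ and $\hat G$ be the sample versions of $\Gamma$ and $G$. Both are averages of independent terms with Hilbert–Schmidt norm at most $\|X_i\|^2$. Since $X$ is Gaussian, $E\|X\|^4\le3$. Hence

$$E\|\hat\Gamma-\Gamma\|_{\rm HS}^2\le3/n,\qquad E\|\hat G-G\|_{\rm HS}^2\le3/n .$$

An expansion defines an orthogonal projection $\Pi$ of rank $PK$, with loss $Q(\Pi)=1-\operatorname{tr}(\Gamma\Pi)$. Suppose that $\hat\Pi$ maximizes $\operatorname{tr}(\hat\Gamma\Pi)$ over some family of projections of rank $PK$, which may depend on the data. For every $\Pi$ in that family,

$$Q(\hat\Pi)-Q(\Pi)\le\operatorname{tr}\{(\Gamma-\hat\Gamma)(\Pi-\hat\Pi)\}\le(2PK)^{1/2}\|\hat\Gamma-\Gamma\|_{\rm HS}.\tag{8}$$

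The right-hand side has expectation at most $(6PK/n)^{1/2}\le3K^{1/2}(n^2\delta)^{-1/4}$. Taking the family of all marginal expansions proves part (a).

For part (b), take the family of expansions with $g_j=\hat\psi_j$, the eigenvectors of $\hat G$. The smallest population loss in this family is $1-\sum_jF(\hat\psi_j)$, which we compare with $Q_{\rm M}$.

By the Davis–Kahan inequality (Yu *et al.*, 2015, corollary 1), the signs can be chosen so that $\|\hat\psi_j-\psi_j\|\le D$ for all $j\le P$, where $D=2^{3/2}\|\hat G-G\|_{\rm HS}/\delta$. Using $\sum_{j\le P}\langle\hat\psi_j,G\hat\psi_j\rangle\le\sum_{j\le P}\tau_j$, we obtain

$$\sum_{j\le P}F(\hat\psi_j-\psi_j)\le\sum_{j\le P}\langle\hat\psi_j-\psi_j,G(\hat\psi_j-\psi_j)\rangle\le\sum_{j\le P}\tau_j\{2-2\langle\hat\psi_j,\psi_j\rangle\}\le D^2 .$$

Because $F^{1/2}$ is a seminorm, the square roots of $\sum_jF(\hat\psi_j)$ and $\sum_jF(\psi_j)$ differ by at most $D$. Both sums lie in $[0,1]$, so the sums themselves differ by at most $2D$. Finally, $E(2D)\le10(n\delta^2)^{-1/2}$. Together with inequality (8), this proves part (b).

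For part (c), let $P=\lfloor(2\delta)^{-1/2}\rfloor$. Let $x=Uy$ have a single column, where $U$ is a $P^2\times P$ matrix with orthonormal columns and $y$ has independent centred normal entries with variances $2P,2P-1,\dots,P+1$. The total variance lies in $[P^2,2P^2]$. So condition (3) holds, and $Q_{\rm M}=0$. We show that

$$e_n(\delta)\ge1-2(n+1)/P .$$

This implies part (c), because $P\ge(8\delta)^{-1/2}$. We may assume that $n<P$, since otherwise the bound is negative.

Give $U$ the uniform distribution, and reveal $y_1,\dots,y_n$ to the estimator together with the observations $Uy_i$. Conditionally on this information, the range of $U$ is the sum of the $n$-dimensional span of the observations and a uniformly distributed $(P-n)$-dimensional subspace of its orthogonal complement in $\mathbb R^{P^2}$. If $\Pi$ is the projection on the span of the estimated $g_1,\dots,g_P$, then

$$E\operatorname{tr}(\Pi UU^{\rm T})\le n+\frac{P(P-n)}{P^2-n}\le n+1 .$$

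The variance explained is at most $\operatorname{tr}(\Pi G)\le2P\operatorname{tr}(\Pi UU^{\rm T})$. Its expected share of the total is therefore at most $2(n+1)/P$. ∎

### A.6. Proof of theorem 3

We run the estimator on a process that can be simulated without knowing a colouring, and compare this process with a nearby member of $\mathcal F(\delta)$. A similar device is used by Blanc *et al.* (2025).

Suppose that a polynomial time estimator has $e_n(n^{-\beta})\le\alpha$ for all large $n$, where $0<\alpha<a_0$. Fix $\alpha'\in(\alpha,a_0)$ and an integer $k$ with $k(2\beta-1)\ge6$.

Given a graph, construct $X=X_{a_0,\Lambda I}$, and put $n=P^k$ and $\delta=n^{-\beta}$. Then $n\delta^2\le P^{-6}$ and $\delta\le P^{-3}$. Simulate $n$ copies of $X$, run the estimator, and accept if its output is a marginal expansion of size $(P,K)$ whose loss under $X$ is smaller than $a_0$. This takes polynomial time. By lemma 4, a graph that is far from colourable is never accepted.

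Now let the graph be colourable, and let $h_1,\dots,h_P$ be an orthonormal basis of active vectors. Define $X'$ by replacing the covariance $A_0$ of the remainder column by $A_0+\Delta$, where

$$\Delta=2\Lambda P\delta\sum_{j=1}^P(P+1-j)\,h_jh_j^{\rm T}.$$

The marginal covariance of $X'$ is $\Lambda I+\Delta$. Its eigenvectors are the $h_j$, its eigengaps are at least $2\Lambda P\delta$, and its trace is at most $\Lambda P(1+2P^2\delta)\le2\Lambda P$. Thus $(X',P)\in\mathcal F(\delta)$.

At each $h_j$ there are still at most $K$ columns with non-zero value, so $Q_{\rm M}=0$ for $X'$. Suppose that $P$ is large and the estimator is given a sample from $X'$. By Markov's inequality, its loss under $X'$ is at most $\alpha'$ with probability at least $1-\alpha/\alpha'$.

Let $\lambda_i\ge0$ be the eigenvalues of $A_0^{-1/2}\Delta A_0^{-1/2}$. Since $A_0\succeq I$, they are at most $2\Lambda P^2\delta$. The Kullback–Leibler divergence of the law of $n$ copies of $X'$ from that of $n$ copies of $X$ is

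$$\frac n2\sum_{i=1}^P\{\lambda_i-\log(1+\lambda_i)\}\le\frac n4\sum_{i=1}^P\lambda_i^2\le\Lambda^2n\delta^2P^5\le\frac{\Lambda^2}{P}.$$

By Pinsker's inequality, the same event has probability at least $1-\alpha/\alpha'-o(1)$ when the sample comes from $X$.

The covariance of $X$ is dominated by that of $X'$, and the ratio of their traces is at most $1+2/P$. On this event, the loss under $X$ is therefore at most $(1+2/P)\alpha'$, which is smaller than $a_0$ for large $P$. Large colourable graphs are thus accepted with probability bounded away from 0. Repeating the test a constant number of times gives $\mathsf{NP}=\mathsf{RP}$. ∎

### A.7. Proof of theorem 4

For a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, let $h(M)$ be the maximum of $\langle v\otimes w,M(v\otimes w)\rangle$ over unit vectors $v$ and $w$.

We use the following result of Harrow and Montanaro (2013). For each fixed $\varepsilon>0$, a 3-SAT formula with $\nu$ clauses can be converted in time $\exp\{\nu^{1/2}\log^{O(1)}\nu\}$ into such a matrix, with $h(M)\ge1-\varepsilon$ if the formula is satisfiable and $h(M)\le\varepsilon$ otherwise. The matrix is the acceptance operator of their two-prover protocol, amplified by their lemma 7, which we round to have rational real and imaginary parts. Given $c\in[0,1)$, we take $\varepsilon<(1-c)/4$.

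Identify $\mathbb C^d\otimes\mathbb C^d$ with $\mathbb R^{2d^2}$ and $\mathbb C^d$ with $\mathbb R^{2d}$. Let $\zeta\in\mathbb C^d$ have independent standard normal real and imaginary parts. Define a real Gaussian matrix $Y$ of size $2d^2\times2d$ by

$$u^{\rm T}Yv=\operatorname{Re}\langle v\otimes\zeta,Mu\rangle .$$

Then

$$E(u^{\rm T}Yv)^2=\|(v^*\otimes I)Mu\|^2=\max_{\|w\|=1}|\langle v\otimes w,Mu\rangle|^2.\tag{9}$$

Summing over a real orthonormal basis of vectors $v$ gives $u^{\rm T}E(YY^{\rm T})u=2\|Mu\|^2$. Hence $E(YY^{\rm T})\preceq2I$. Taking traces shows that $E(Y^{\rm T}Y)\preceq\kappa I$, where $\kappa=4d^2$.

Let $z_0$, $z_1$ and $z_2$ be centred Gaussian, independent of each other and of $Y$, with covariances $1$, $2I-E(YY^{\rm T})$ and $\kappa I-E(Y^{\rm T}Y)$ respectively. For an integer $\eta\ge2d$ to be chosen below, put

$$x=\begin{pmatrix}\eta z_0&z_2^{\rm T}\\ z_1&Y\end{pmatrix},\qquad P=2d^2,\qquad K=2d-1 .$$

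Both marginal covariance matrices are diagonal, with first entry at least $\eta^2$. The other diagonal entries are 2 for $G_{\mathcal S}$ and $\kappa$ for $G_{\mathcal T}$. Thus $\min(a_{\mathcal S},a_{\mathcal T})\,E\|X\|^2=2$. In the rest of the proof, losses are multiplied by $E\|X\|^2$.

In computing $Q^*_\times$ we may take the two retained subspaces inside $\mathbb R^{P+1}$ and $\mathbb R^{K+2}$. Indeed, the compression of a rank $P$ projection to $\mathbb R^{P+1}$ is dominated by a rank $P$ projection of that space, and the same holds for the second argument. An expansion then discards one unit vector $u$ and two orthonormal vectors $v_1$ and $v_2$. If all three have first coordinate 0, its loss is

$$2+2\kappa-E(u^{\rm T}Yv_1)^2-E(u^{\rm T}Yv_2)^2.\tag{10}$$

Suppose that the formula is satisfiable, and let $v\otimes w$ attain $h(M)$. Take $u=v\otimes w$, $v_1=v$ and $v_2=\mathrm iv$. By expressions (9) and (10), the optimal loss is at most $2+2\kappa-2(1-\varepsilon)^2$. A procedure with the guarantee in theorem 4 returns a loss of at most

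$$2+2\kappa-2(1-\varepsilon)^2+2c<2+2\kappa-3\varepsilon .$$

Suppose that the formula is not satisfiable. Since $M^2\preceq M$, expression (9) is at most $\max_w\|M(v\otimes w)\|^2\le\varepsilon$ for unit vectors $u$ and $v$. So expression (10) is at least $2+2\kappa-2\varepsilon$.

Now consider any pair of retained subspaces with loss below $2+2\kappa$. By independence, the loss is the sum of a contribution from the corner entry $\eta z_0$ and a contribution from the other entries. Let $\rho$ and $\rho'$ be the squared distances of the first coordinate vectors from the two retained subspaces. The corner contributes

$$\eta^2\{1-(1-\rho)(1-\rho')\}\ge\eta^2\max(\rho,\rho'),$$

so $\rho$ and $\rho'$ are at most $(2+2\kappa)/\eta^2$.

A rotation through an angle $O(d/\eta)$ therefore makes each retained subspace contain the first coordinate vector. These rotations reduce the contribution of the corner to 0. The other entries have total variance $O(d^3)$, so their contribution changes by $O(d^4/\eta)$. This change is at most $\varepsilon$ if $\eta$ is a sufficiently large multiple of $d^4$.

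After the rotations the loss is given by expression (10). Every product expansion thus has loss at least $2+2\kappa-3\varepsilon$.

Evaluating the loss of the output of the procedure would therefore decide 3-SAT in time $2^{o(\nu)}$, contrary to the exponential time hypothesis. ∎
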